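# Complexity penalties when the noise level is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $Y_i=g_0(z_i)+\sigma\epsilon_i$, $i=1,\dots,n$, with Gaussian errors, and least squares with a penalty that is fixed without knowledge of $\sigma$. The oracle inequality of van de Geer (2001) contains a prior upper bound on $\sigma$. Under her entropy condition and a scaling condition, a modified penalty replaces this bound by $\sigma$ itself, if complexities are capped at a level $A$ and a term $\sigma^2A^2$ is added to the risk. A lower bound for all penalties, convex or not, shows that this term is in general unavoidable. For nested models of dimension at most $D$ and $1\le\sigma\le\kappa$, the best penalty loses a factor of order $\min\{\kappa^2,1+D^2/n\}$. On Sobolev ellipsoids, one sequence of penalties can attain Pinsker's constant for all radii, all noise levels and all smoothness indices $s\ge s_0$ if and only if $s_0\ge1/2$.

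## 1. Introduction

Let $n\ge2$, and suppose we observe
$$Y_i=g_0(z_i)+\sigma\epsilon_i,\quad i=1,\dots,n,$$
where the design points $z_i$ are distinct and the $\epsilon_i$ are independent standard normal variables. Both $g_0$ and $\sigma>0$ are unknown. We identify functions with vectors in $\mathbf R^n$, and write $\langle f,g\rangle=\sum_i f(z_i)g(z_i)/n$ and $\|g\|^2=\langle g,g\rangle$.

A *penalty* is any function $\mathrm{pen}:\mathbf R^n\to[0,\infty]$ that is finite somewhere. Infinite values allow one to restrict the class of regression functions. A *penalized least squares estimator* is a measurable map $\hat g$ with
$$\hat g(y)\in\arg\min_g\{\|y-g\|^2+\mathrm{pen}^2(g)\},\quad y\in\mathbf R^n. \tag{1.1}$$
It exists if the penalty is lower semicontinuous. Its risk is denoted by
$$R(g,\sigma)=\mathbf E\|\hat g(g+\sigma\epsilon)-g\|^2 .$$

Van de Geer (2001) shows by entropy methods that such estimators adapt to the complexity of $g_0$. Her penalties have to be calibrated to an upper bound on the noise. She names this as the main reason why her theorem is not a complete recipe for estimation, and notes that least absolute deviations can work with universal constants. Later work avoids the difficulty by estimating $\sigma$ or by changing the loss. We ask whether a better penalty in (1.1) can remove it.

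The answer depends on the complexity of the largest model. If that model is to be estimated with risk of order $\sigma^2A$, the price of not knowing $\sigma$ is $\sigma^2A^2$. The price is negligible when $A\le n^{-1/2}$. For rich enough models it is so large that calibration to the worst noise level cannot be improved by any penalty. In one case, not even the asymptotic constant can be improved.

The rest of this section recalls the known result. Section 2 gives the general construction (Theorem 2.1) and the general lower bound (Theorem 2.4). Section 3 treats dimension penalties, where we find the exact order of the loss, and Sobolev ellipsoids, where we find exact constants. Related work is discussed in Section 4.

For a function $g_*$, let
$$\tau^2(g|g_*)=\|g-g_*\|^2+\mathrm{pen}^2(g),\qquad \mathcal G_*(\delta)=\{g:\tau(g|g_*)\le\delta\}.$$
Put $J_*(\delta)=\int_0^\delta H^{1/2}(u,\mathcal G_*(\delta))\,du$, where $H(u,\cdot)$ is the $u$-entropy for $\|\cdot\|$. The entropy condition is
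$$c\,(J_*(\delta)\vee\delta)\le\sqrt n\,\delta^2\quad\text{for all }\delta\ge\delta_n. \tag{1.2}$$
Here $c\ge1$ is a sufficiently large universal constant and $\delta_n>0$, so that $\delta_n^2\ge1/n$. The letter $C$ denotes universal constants that may change from line to line.

**Theorem 1.1** (van de Geer (2001), Lemma 2.2, applied to $Y/\bar\sigma$). *Assume (1.2). The estimator with penalty $\bar\sigma\,\mathrm{pen}(g/\bar\sigma)$ satisfies, for all $\sigma\le\bar\sigma$,*
$$R(g_0,\sigma)\le C\{\|\bar\sigma g_*-g_0\|^2+\bar\sigma^2(\mathrm{pen}^2(g_*)+\delta_n^2)\}.$$

We want to have $\sigma$ in place of $\bar\sigma$ on the right.

## 2. Penalized least squares without the noise level

### 2.1. A scale free penalty

We start from a penalty satisfying
$$\mathrm{pen}(f)\le\mathrm{pen}(tf)\le t\,\mathrm{pen}(f)\quad\text{for all }f\text{ and all }t\ge1. \tag{2.1}$$
All the examples in van de Geer (2001) have this property. Fix $0<A\le1/2$. Call a triple $(g,f,t)$, with $t>0$, *feasible* if
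$$\mathrm{pen}^2(f/t)\le A\quad\text{and}\quad\|g-f\|\le At.$$
Let $\mathrm{pen}_A^2$ be the lower semicontinuous envelope of
$$g\mapsto\inf\{t^2[\mathrm{pen}^2(f/t)+A(1-A)]:\ (g,f,t)\text{ feasible}\}. \tag{2.2}$$
The idea is that the fit $g$ keeps a fraction of about $A$ of the residual $Y-f$. The size of this small component tells the penalty what the noise level is.

**Theorem 2.1.** *Assume (2.1). Let $g_*$ satisfy (1.2) and $\mathrm{pen}^2(g_*)\le A/2$. The estimator with penalty $\mathrm{pen}_A$ satisfies, for all $g_0$ and all $\sigma>0$,*
$$R(g_0,\sigma)\le C\{\|\sigma g_*-g_0\|^2+\sigma^2(\mathrm{pen}^2(g_*)+\delta_n^2+A^2)\}. \tag{2.3}$$

We first state the peeling argument of van de Geer (2001) in the form we need.

**Lemma 2.2.** *Under (1.2), the variable*
$$T=\sup_g\{2\langle\epsilon,g-g_*\rangle-\tau^2(g|g_*)/32\}_+$$
*satisfies $\mathbf ET\le C\delta_n^2$.*

**Proof.** Let $S(\delta)$ be the supremum of $\langle\epsilon,g-g_*\rangle$ over $\mathcal G_*(\delta)$. For $\delta\ge\delta_n$ and $c$ large, Dudley's entropy bound gives $\mathbf ES(\delta)\le\delta^2/512$. By Gaussian concentration,
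$$\mathbf P(S(\delta)>\delta^2/256)\le\exp(-n\delta^2/C).$$
Suppose that $S(2^l\delta)\le4^l\delta^2/256$ for all $l\ge0$. Then the expression defining $T$ vanishes on each shell $2^{l-1}\delta<\tau(g|g_*)\le2^l\delta$, $l\ge1$, and is at most $\delta^2$ on $\mathcal G_*(\delta)$. Hence
$$\mathbf P(T>\delta^2)\le\sum_{l\ge0}\exp(-4^ln\delta^2/C),\quad\delta\ge\delta_n .$$
Integration gives $\mathbf ET\le\delta_n^2+C/n$. □

**Proof of Theorem 2.1.** The function $\mathrm{pen}_A^2$ is positively homogeneous of degree two, so we may take $\sigma=1$. Write $p=\mathrm{pen}^2$, $b=\|g_*-g_0\|$ and $r_*=\|Y-g_*\|$. By (2.1),
$$(1\wedge t^2)\,p(f)\le t^2p(f/t)\le(1\vee t^2)\,p(f),\quad t>0. \tag{2.4}$$
For feasible triples put
$$F(g,f,t)=\|Y-g\|^2+t^2[p(f/t)+A(1-A)].$$
By the definition of the envelope, $\hat g(Y)$ is a limit of first components of feasible triples along which $F$ tends to its infimum.

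*The event $r_*^2<1/2$.* Here $\|Y-\hat g(Y)\|^2\le F(g_*,g_*,1)\le3/2$, so $\|\hat g(Y)-g_0\|\le2+b$. The variable $r_*^2$ has mean $1+b^2$ and variance $(2+4b^2)/n$. By Chebyshev's inequality the event has probability at most $8/n$. It contributes at most $64/n+2b^2$ to the risk.

*The event $r_*^2\ge1/2$.* By (2.4), the triple $(g_*+A(Y-g_*),g_*,r_*)$ is feasible, and its $F$-value is at most $(1-A)r_*^2+(1+r_*^2)p(g_*)$. Put
$$\pi_*=(1+r_*^2)p(g_*)+1/n.$$
It suffices to bound $\|g-g_0\|$ for all feasible triples with $F\le(1-A)r_*^2+\pi_*$.

Take such a triple and let $r=\|Y-f\|$. Since $\|Y-g\|\ge(r-At)_+$, we have
$$h+t^2p(f/t)\le(1-A)(r_*^2-r^2)+\pi_*, \tag{2.5}$$
where
$$h=(r-At)_+^2+A(1-A)t^2-(1-A)r^2.$$
If $At\le r$, then $h=A(t-r)^2$. If $At>r$, then $h\ge A(1-A)^2t^2$. In both cases $h\ge0$ and
$$\|g-f\|^2\le A^2t^2\le2A^2r^2+2h. \tag{2.6}$$

We claim that
$$p(f)/16\le(1-A)(r_*^2-r^2)+\pi_*. \tag{2.7}$$
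For $t\ge1/4$ this follows from (2.4) and (2.5). Let $t<1/4$, so that $p(f)\le p(f/t)\le A$. If $r\ge1/2$, then $h\ge A/16$, and (2.5) applies again. If $r<1/2$, then $(1-A)(r_*^2-r^2)\ge1/8\ge p(f)/16$. This proves the claim. In particular, $r_*^2-r^2\ge p(f)/16-2\pi_*$.

On the other hand, $\|f-g_0\|^2\ge\|f-g_*\|^2/2-b^2$, and so
$$r_*^2-r^2=2\langle\epsilon,f-g_*\rangle+b^2-\|f-g_0\|^2\le T+2b^2+\tfrac1{32}p(f)-\tfrac{15}{32}\|f-g_*\|^2 .$$
With $X=T+2b^2+2\pi_*$, the two bounds give
$$\tfrac1{32}p(f)+\tfrac{15}{32}\|f-g_*\|^2\le X,\qquad -X\le r_*^2-r^2\le2X.$$
Then $h\le3X$ by (2.5). Using (2.6), we arrive at
$$\|g-g_0\|^2\le3(\|g-f\|^2+\|f-g_*\|^2+b^2)\le C(X+A^2r_*^2).$$
Now take expectations, using Lemma 2.2, $\mathbf Er_*^2=1+b^2$ and $p(g_*)\le1$. □

For $A\le n^{-1/2}$, the term $A^2$ in (2.3) is absorbed by $\delta_n^2$. For functions $g_*$ below the cap, we then recover the bound of Theorem 1.1 as if $\sigma$ were known.

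### 2.2. A lower bound for all penalties

Our lower bounds use (1.1) only through the following lemma. Its first part is well known. All expectations below exist, because comparison with a point of finite penalty shows that $\hat g$ has at most linear growth.

**Lemma 2.3.** *Let $\hat g$ be a penalized least squares estimator.*

*(i) For all $y,y'$, we have $\langle\hat g(y')-\hat g(y),y'-y\rangle\ge0$.*

*(ii) Let $X,S$ be square integrable random vectors and $\Omega$ an event, such that $(X,S,1_\Omega)$ and $(X,-S,1_\Omega)$ have the same law. Then $\mathbf E\langle\hat g(X+S),S\rangle1_\Omega\ge0$.*

**Proof.** The criterion at $y$ is no larger for $\hat g(y)$ than for $\hat g(y')$, and the reverse holds at $y'$. Adding the two inequalities cancels the penalties and gives (i). The expectation in (ii) equals $\frac12\mathbf E\langle\hat g(X+S)-\hat g(X-S),S\rangle1_\Omega$, which is nonnegative by (i). □

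The next theorem says that an estimator which resolves a set of functions at a low noise level has to fit noise at a higher one.

**Theorem 2.4.** *There is a universal constant $c_1>0$ with the following property. Let $\hat g$ be any penalized least squares estimator, and let $0<\sigma\le\bar\sigma$. Let $g_1,\dots,g_N$, $N\ge2$, be within distance $2\delta$ of $g_0$, with mutual distances at least $\delta>0$. Put $\gamma^2=(\log N)/n$. If*
$$\max_{1\le j\le N}R(g_j,\sigma)\le c_1^2\delta^2\quad\text{and}\quad\delta\le c_1\bar\sigma\gamma,$$
*then $R(g_0,\bar\sigma)\ge c_1^2\delta^2\gamma^2$.*

When $\delta$ is of order $\bar\sigma\gamma$, the bound is of order $\bar\sigma^2\gamma^4$. This is the last term of (2.3), with $A=\gamma^2$.

**Proof.** By translating the penalty we may take $g_0=0$. Let $I$ be the index maximizing $\langle g_j,\epsilon\rangle$. Sudakov's minoration gives
$$\mathbf E\langle g_I,\epsilon\rangle\ge c_2\delta\gamma$$
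for a universal $c_2>0$. We take $c_1=\min(1/4,c_2/9)$.

Talagrand (1996) shows that a law with relative entropy $K$ with respect to the standard Gaussian law can be coupled to it with mean squared Euclidean distance at most $2K$. The law of $\epsilon$ given $I=j$ has relative entropy $-\log\mathbf P(I=j)$. Coupling separately for each $j$, we obtain a standard Gaussian vector $\epsilon'$, *independent of $I$*, with
$$\mathbf E\|\epsilon-\epsilon'\|^2\le-\frac2n\sum_j\mathbf P(I=j)\log\mathbf P(I=j)\le2\gamma^2.$$

Let $Y=g_I+\sigma\epsilon'$ and $Y'=\bar\sigma\epsilon$. Then
$$Y'-Y=(\bar\sigma-\sigma)\epsilon'+V,\qquad V=\bar\sigma(\epsilon-\epsilon')-g_I.$$
We have $(\mathbf E\|V\|^2)^{1/2}\le\sqrt2\,\bar\sigma\gamma+2\delta\le2\bar\sigma\gamma$ and
$$\mathbf E\langle g_I,V\rangle\ge c_2\bar\sigma\delta\gamma-4\delta^2\ge(c_2-4c_1)\bar\sigma\delta\gamma.$$
By independence, $\mathbf E\|\hat g(Y)-g_I\|^2\le c_1^2\delta^2$. Lemma 2.3(ii) gives $\mathbf E\langle\hat g(Y),\epsilon'\rangle\ge0$. Therefore, by Lemma 2.3(i) and the Cauchy–Schwarz inequality,
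$$\mathbf E\langle\hat g(Y'),Y'-Y\rangle\ge\mathbf E\langle\hat g(Y),Y'-Y\rangle\ge\mathbf E\langle\hat g(Y),V\rangle\ge(c_2-6c_1)\bar\sigma\delta\gamma.$$

A volume comparison gives $N\le5^n$, so $\gamma<2$ and $2\delta\le\bar\sigma$. Hence $(\mathbf E\|Y'-Y\|^2)^{1/2}\le3\bar\sigma$, and the left side of the last display is at most $3\bar\sigma R(0,\bar\sigma)^{1/2}$. Since $c_2-6c_1\ge3c_1$, the result follows. □

## 3. Examples

Fix an orthonormal basis $\psi_1,\dots,\psi_n$ and write $g=\sum_k\alpha_k\psi_k$. When $g$ is the regression function, the empirical coefficients are $y_k=\alpha_k+\sigma\xi_k/\sqrt n$, with $\xi_k$ independent standard normal.

### 3.1. Adaptation to the dimension

We treat two cases together.

- In the *nested* case, $d_g=\max\{k:\alpha_k\ne0\}$ and $\ell(d)=d$.
- In the *non-nested* case, $d_g=\#\{k:\alpha_k\neq0\}$ and $\ell(d)=d\log(en/d)$.

In both, the zero function has dimension $0$, and $\ell(0)=0$. For $1\le D\le n$ and $\kappa\ge1$, define
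$$\Lambda=\inf_{\hat g}\ \sup_{1\le\sigma\le\kappa}\ \sup_{d_g\le D}\ \frac{nR(g,\sigma)}{\sigma^2(1+\ell(d_g))},$$
where the infimum is over all penalized least squares estimators.

**Theorem 3.1.** *In both cases, up to universal constant factors,*
$$\Lambda\asymp\min\Big\{\kappa^2,\ 1+\frac{\ell(D)^2}{n}\Big\}.$$

**Proof.** *Upper bound.* Take $\mathrm{pen}^2(g)=\lambda_0^2\ell(d_g)/n$. Let $d\le n$ be the largest integer with $\ell(d)\le n\delta^2/\lambda_0^2$. The set $\mathcal G_*(\delta)$ lies in at most $e^{\ell(d)}$ balls of dimension $d$ and radius $\delta$. Its $u$-entropy is thus at most $\ell(d)(1+\log(5\delta/u))$, and $J_*(\delta)\le C\sqrt n\delta^2/\lambda_0$. For a large universal $\lambda_0$, condition (1.2) holds at every $g_*$ with $\delta_n=c/\sqrt n$.

Theorem 1.1 with $\bar\sigma=\kappa$ now gives $\Lambda\le C\kappa^2$. If $A=2\lambda_0^2\ell(D)/n\le1/2$, Theorem 2.1 gives $\Lambda\le C(1+\ell(D)^2/n)$. Otherwise, the zero penalty gives $\Lambda\le n\le C\ell(D)^2/n$.

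*Lower bound.* Take an estimator for which the double supremum has a finite value $\Lambda'$. At $\sigma=1$, the minimax risk over $\{d_g\le1\}$ is at least a universal multiple of $(1+\ell(1))/n$ (Birgé and Massart (2001)). So $\Lambda'$ is bounded below by a universal positive constant.

For every $\delta>0$, the set $\{d_g\le D,\ \|g\|\le2\delta\}$ contains $N$ points at mutual distances at least $\delta$, with $\log N\ge c_3\ell(D)$ and $c_3>0$ universal. Indeed, a volume comparison gives $N\ge2^D$. This suffices in the nested case and when $D>n/4$. For $D\le n/4$, there are at least $(n/D)^{D/5}$ binary vectors of weight $D$ with mutual Hamming distances at least $D/2$ (Massart (2007), Lemma 4.10), and we rescale them.

Choose
$$\delta^2=\frac{2\Lambda'\ell(D)}{c_1^2n},\qquad\bar\sigma^2=c_4\Lambda',$$
where the universal constant $c_4\ge2/(c_1^4c_3)$ is so large that $\bar\sigma\ge1$. The conditions of Theorem 2.4 hold with $\sigma=1$ and $g_0=0$. If $\bar\sigma>\kappa$, then $\Lambda'\ge\kappa^2/c_4$. If $\bar\sigma\le\kappa$, then
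$$\Lambda'\bar\sigma^2/n\ge R(0,\bar\sigma)\ge2c_3\Lambda'\ell(D)^2/n^2,$$
so that $\Lambda'\ge2c_3\ell(D)^2/(c_4n)$. □

Thus one penalty can serve all noise levels with a bounded loss exactly when $D=O(\sqrt n)$ in the nested case, and when $D=O(\sqrt n/\log n)$ in the non-nested case.

Section 3.2 of van de Geer (2001) has $D=n$. There, for $\kappa\le\sqrt n$, no penalty improves on the order $\kappa^2$ that results from calibrating to the largest noise level.

### 3.2. Adaptation over Sobolev ellipsoids

For $s>0$ and $M>0$, let
$$\mathcal G(s,M)=\Big\{g:\sum_{k=1}^nk^{2s}\alpha_k^2\le M^2\Big\},\qquad\beta=\beta(s)=\frac{2s}{2s+1}.$$
Write $R_n(s,M,\sigma)$ for the supremum of $R(g,\sigma)$ over $\mathcal G(s,M)$. In this subsection $n\to\infty$ with all other parameters fixed. For $v>0$, put
$$\rho_n(v)=\min_{N>0}\Big\{\frac{M^2}{N^{2s}}+\frac{\beta vN}{n}\Big\}=((2s+1)M^2)^{1-\beta}\Big(\frac vn\Big)^{\beta}. \tag{3.1}$$
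The minimum is attained at $N(v)=((2s+1)M^2n/v)^{1-\beta}$, and equals $vN(v)/n$.

By Pinsker (1980), the minimax risk over $\mathcal G(s,M)$, among all estimators and with $\sigma$ known, is asymptotic to
$$\rho_n^*=\rho_n\big(s\sigma^2/(s+1)\big).$$
We call a sequence of estimators *efficient* at $(s,M,\sigma)$ if $R_n(s,M,\sigma)/\rho_n^*\to1$. We call it *valid at level $\bar\sigma$* if it has the optimal rate on the smooth classes at that level:
$$R_n(s',M',\bar\sigma)=O(n^{-\beta(s')})\quad\text{for all }s'\ge1/2,\ M'>0.$$

**Theorem 3.2.** *Let $\sigma^2\le\bar\sigma^2/2$. The infimum of $\limsup_nR_n(s,M,\sigma)/\rho_n^*$, over all sequences of penalized least squares estimators that are valid at level $\bar\sigma$, equals*
$$\begin{cases}1&\text{if }s\ge1/2,\\[1mm] \Big[\Big(1+\dfrac1s\Big)\Big(\dfrac{\bar\sigma^2}{\sigma^2}-1\Big)\Big]^{2s/(2s+1)}&\text{if }s<1/2.\end{cases}$$
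*In the second case, the infimum is approached by the nested dimension penalty $\mathrm{pen}^2(g)=\lambda_0^2d_g/n$ as $\lambda_0\downarrow\bar\sigma$.*

The last penalty is (3.20) of van de Geer (2001). The proof of the theorem rests on three lemmas.

**Lemma 3.3.** *For each $s_0>0$ there is a sequence of penalties whose estimators are efficient at every $(s,M,\sigma)$ with $s\ge s_0$ and $\beta(s)<2\beta(s_0)$.*

**Proof.** *The penalty.* Put $\beta_0=\beta(s_0)$, $k_0=0$ and
$$k_j=k_{j-1}+\max(4,\lceil k_{j-1}/\log n\rceil).$$
Let $D=k_J$ be the first term that is at least $n^{1-\beta_0}\log n$. Then $J=O(\log^2n)$, and we take $n$ so large that $D\le n/2$. Form the blocks $B_j=\{k_{j-1}+1,\dots,k_j\}$ for $1\le j\le J$, and $B_0=\{D+1,\dots,n\}$. Let $d_j$ be the size of $B_j$, and let $|\alpha_{B_j}|^2=\sum_{k\in B_j}\alpha_k^2$. With $L=D\log^2n$ and $0/0=0$, define
$$\mathrm{pen}^2(g)=\min\Big\{\sum_{j=0}^J\frac{|\alpha_{B_j}|^2}{v_j}:\ v_j\ge0,\ \sum_{j=0}^Jd_j\log(1+v_j)\le L\Big\}. \tag{3.2}$$

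Let $e_j=|y_{B_j}|^2/d_j$, which is positive almost surely. For fixed $(v_j)$, the minimum of the criterion over $g$ is $\sum_jd_je_j/(1+v_j)$. It is attained at $\alpha_{B_j}=v_jy_{B_j}/(1+v_j)$. The remaining problem is strictly convex in the variables $\log(1+v_j)$, and its Lagrange conditions give
$$\hat\alpha_{B_j}=(1-\hat t/e_j)_+\,y_{B_j},\qquad\text{where }\ \sum_{j=0}^Jd_j\log_+(e_j/\hat t)=L. \tag{3.3}$$

*Comparison with a rule that knows $\sigma$.* Let $\tilde g$ vanish on $B_0$ and have coefficients $(1-\sigma^2/(ne_j))_+y_{B_j}$ on the other blocks. All bounds below are uniform over $\mathcal G(s,M)$.

Since $|\alpha_{B_0}|^2\le M^2D^{-2s}\le M^2n^{-\beta}$, we have
$$\mathbf E(ne_0-\sigma^2)^2=O(n^{-1}+n^{-2\beta}). \tag{3.4}$$
The term $j=0$ in (3.3) gives $\hat t\ge e_0\exp(-L/d_0)\ge e_0(1-2L/n)$. Hence $|\hat\alpha_{B_0}|\le2L\|Y\|/n$.

Outside an event of exponentially small probability, $ne_0\ge\sigma^2/2$ and $\|Y\|^2\le n^2\sigma^2/2$. Then $e_j\le n^3e_0$ for all $j$, so that for large $n$,
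$$\sum_jd_j\log_+(e_j/e_0)\le3D\log n\le L.$$
This implies $\hat t\le e_0$, and thus $|\hat t-e_0|\le2Le_0/n$.

The map $x\mapsto(1-x^2/e_j)_+y_{B_j}$ has Lipschitz constant $2\sqrt{d_j}$. The squared distance between $\hat g$ and $\tilde g$ on the first $D$ coordinates is therefore at most
$$4D\big(\sqrt{\hat t}-\sigma/\sqrt n\big)^2\le\frac{4D}{n\sigma^2}(n\hat t-\sigma^2)^2. \tag{3.5}$$
On the exceptional event we use that both estimators have norm at most $\|Y\|$. Since $n^{-\beta}\le L/n$ and $D\le L^2$, we obtain
$$\mathbf E\|\hat g-\tilde g\|^2=O(L^2/n^2)=O(n^{-2\beta_0}\log^6n)=o(n^{-\beta}).$$

*Efficiency of $\tilde g$.* This step is classical. On a block of size at least $4$, the risk of $\tilde g$ exceeds that of the best deterministic multiple of $y_{B_j}$ by at most $4\sigma^2/n$ (Tsybakov (2009), Lemma 3.10).

Use the multiples $(1-(k_{j-1}/N)^s)_+$, with $N=N(s\sigma^2/(s+1))$. For large $n$ we have $N\le D$, so the total squared bias, including $B_0$, is at most $M^2N^{-2s}$. The variance is $\sigma^2/n$ times a Riemann sum, with mesh $o(N)$, for
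$$\int_0^N(1-(x/N)^s)^2dx=\frac{\beta sN}{s+1}.$$
By (3.1), the risk of $\tilde g$ is at most $(1+o(1))\rho_n^*+4J\sigma^2/n=(1+o(1))\rho_n^*$. □

The next lemma is a version of Theorem 2.4 with an explicit constant.

**Lemma 3.4.** *Let $\sigma<\bar\sigma$. Every sequence of penalized least squares estimators with $R(0,\bar\sigma)=o(n^{-2\beta(s)})$ satisfies*
$$R_n(s,M,\sigma)\ge(1-o(1))\,\rho_n(\bar\sigma^2-\sigma^2).$$

**Proof.** Put $\bar v=\bar\sigma^2-\sigma^2$ and $N=\lfloor N(\bar v)\rfloor$. Fix $0<v<\bar v$, and let $a=(\sigma^2+v)^{1/2}<\bar\sigma$. Draw $g$ independently of $\epsilon$, with $\alpha_1,\dots,\alpha_N$ independent centered normal of variance $v/n$, and all other coefficients zero.

The sum $\sum_kk^{2s}\alpha_k^2$ has mean tending to $M^2v/\bar v<M^2$ and variance $O(1/N)$. So the event $\Omega=\{g\in\mathcal G(s,M)\}$ has probability tending to one. Since $\mathbf E\|g\|^4=O(N^2/n^2)$,
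$$\mathbf E\|g\|^21_\Omega\sim vN/n\sim(v/\bar v)\rho_n(\bar v). \tag{3.6}$$

Let $P$ be the projection on the span of $\psi_1,\dots,\psi_N$. Write
$$Y=g+\sigma\epsilon=aZ_1+\sigma Z_2,\qquad Z_1=PY/a,\quad Z_2=\epsilon-P\epsilon.$$
Then $Y'=\bar\sigma(Z_1+Z_2)$ is distributed as $\bar\sigma\epsilon$, and $\mathbf E\|Y'-Y\|^2\le\bar\sigma^2$. By Lemma 2.3(i),
$$(\bar\sigma-a)\mathbf E\langle\hat g(Y),Z_1\rangle+(\bar\sigma-\sigma)\mathbf E\langle\hat g(Y),Z_2\rangle\le\mathbf E\langle\hat g(Y'),Y'-Y\rangle\le\bar\sigma R(0,\bar\sigma)^{1/2}.$$
The second term on the left is nonnegative by Lemma 2.3(ii). So is $\mathbf E\langle\hat g(Y),Z_1\rangle1_{\Omega^c}$, because changing the signs of $g$ and $P\epsilon$ reverses $Z_1$ and preserves $Z_2$ and $\Omega$. Hence
$$\mathbf E\langle\hat g(Y),Z_1\rangle1_\Omega\le\frac{\bar\sigma}{\bar\sigma-a}R(0,\bar\sigma)^{1/2}=o(n^{-\beta}). \tag{3.7}$$

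We have $g=(v/a)Z_1+\zeta$, where $\zeta$ is independent of $Y$ and has independent centered coefficients of variance at most $v/n$. Let $u=\hat g(Y)/\|\hat g(Y)\|$, with $u=0$ if $\hat g(Y)=0$. Completing the square in $\|\hat g(Y)\|$ gives
$$\|\hat g(Y)-g\|^2\ge\|g\|^2-\frac{2v}a\langle\hat g(Y),Z_1\rangle-\langle u,\zeta\rangle^2,$$
and $\mathbf E\langle u,\zeta\rangle^2\le v/n$. Combining this with (3.6) and (3.7),
$$R_n(s,M,\sigma)\ge\mathbf E\|\hat g(Y)-g\|^21_\Omega\ge(v/\bar v-o(1))\rho_n(\bar v).$$
Finally, let $v\uparrow\bar v$. □

For the matching upper bound, we argue as in Shibata (1981) and Birgé and Massart (2007).

**Lemma 3.5.** *Use the nested penalty $\mathrm{pen}^2(g)=\lambda_0^2d_g/n$. If $\sigma<\lambda_0$, then $R_n(s,M,\sigma)=O(n^{-\beta})$. If $2\sigma^2\le\lambda_0^2$, then*
$$R_n(s,M,\sigma)\le(1+o(1))\rho_n(\lambda_0^2-\sigma^2).$$

**Proof.** Put $b(d)=\sum_{k>d}\alpha_k^2$, $m(d)=\sum_{k>d}\alpha_k\xi_k$ and $\chi(d)=\sum_{k\le d}\xi_k^2$. The estimator keeps the first $\hat d$ empirical coefficients, where $\hat d$ minimizes
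$$\Gamma(d)=b(d)+2\sigma m(d)/\sqrt n-\sigma^2\chi(d)/n+\lambda_0^2d/n.$$
Its loss is $b(\hat d)+\sigma^2\chi(\hat d)/n$.

Fix $0<\eta<1$ with $(1+\eta)\sigma^2<\lambda_0^2$. The variable $\max_d\{\chi(d)-(1+\eta)d\}$ has mean bounded in $n$, being the maximum of a random walk with negative drift and finite variance. The $m(d)$ are distributed as a Brownian motion at the times $b(d)$. So $\max_d\{-2\sigma m(d)/\sqrt n-\eta b(d)\}$ has mean at most $2\sigma^2/(\eta n)$.

With $v=\lambda_0^2-\sigma^2$, the inequality $\Gamma(\hat d)\le\Gamma(d)$ therefore gives, for each fixed $d$,
$$\mathbf E\big[(1-\eta)b(\hat d)+(\lambda_0^2-(1+\eta)\sigma^2)\hat d/n\big]\le b(d)+vd/n+O(1/n).$$
Consequently, uniformly in $g$,
$$R(g,\sigma)\le\max\Big\{\frac1{1-\eta},\ \frac{(1+\eta)\sigma^2}{\lambda_0^2-(1+\eta)\sigma^2}\Big\}\min_d\{b(d)+vd/n\}+O(1/n).$$
If $2\sigma^2\le\lambda_0^2$, the first factor tends to one as $\eta\downarrow0$.

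To bound the minimum, average over a random $d$ with $\mathbf P(d\ge k)=(1-(k/N)^{2s})_+$ for $1\le k\le n$, where $N=N(v)$. For $g\in\mathcal G(s,M)$ we get $\mathbf Eb(d)\le M^2N^{-2s}$ and $\mathbf Ed\le\beta N$. By (3.1), the minimum is at most $\rho_n(v)$. □

**Proof of Theorem 3.2.** For $s\ge1/2$, use Lemma 3.3 with $s_0=1/2$. The resulting sequence is efficient for all $s'\ge1/2$ at every noise level, and is thus also valid at level $\bar\sigma$. By Pinsker's bound, no sequence does better.

For $s<1/2$, choose $s'\ge1/2$ with $\beta(s')>2\beta(s)$. Validity gives $R(0,\bar\sigma)=o(n^{-2\beta(s)})$. By Lemma 3.4, the infimum is at least $\rho_n(\bar\sigma^2-\sigma^2)/\rho_n^*$, which is the stated constant. By Lemma 3.5, the nested penalty with any $\lambda_0>\bar\sigma$ is valid at level $\bar\sigma$, and it approaches this constant as $\lambda_0\downarrow\bar\sigma$. □

**Corollary 3.6.** *Let $0<s_0\le s_1<\infty$. There is a sequence of penalized least squares estimators that is efficient for all $s\in[s_0,s_1]$, $M>0$ and $\sigma>0$ if and only if $\beta(s_1)<2\beta(s_0)$. There is one for all $s\ge s_0$, $M>0$ and $\sigma>0$ if and only if $s_0\ge1/2$.*

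**Proof.** Sufficiency is Lemma 3.3. Suppose that $\beta(s_1)\ge2\beta(s_0)$ and that such a sequence exists. Efficiency at $(s_1,M,\sqrt2)$ for arbitrarily small $M$ gives $R(0,\sqrt2)=o(n^{-\beta(s_1)})$. Lemma 3.4 then shows that
$$\liminf_nR_n(s_0,1,1)/\rho_n^*\ge(1+1/s_0)^{\beta(s_0)}>1,$$
a contradiction. If $s_0<1/2$, some finite $s_1$ satisfies $\beta(s_1)\ge2\beta(s_0)$, which gives the last assertion. □

## 4. Conclusion

The bound on the noise in Theorem 1.1 can be dispensed with, by a change of penalty alone, as long as the rates of convergence are no slower than $n^{-1/4}$. In both examples, this is where the possibility ends. Beyond it, calibration to the largest noise level costs a constant factor if $\sigma$ stays in a fixed range, and Theorem 3.1 shows how the smallest possible factor grows with the range.

The obstruction belongs to the form (1.1), and not to the estimation problem. The criteria of Baraud, Giraud and Huet (2009) keep the ratio of Section 3.1 bounded whenever $\ell(D)$ is at most a small multiple of $n$. In Section 3.2, one may substitute $ne_0$ for $\sigma^2$ in $\tilde g$. By (3.4) and the bound (3.5), the resulting estimator is efficient for all $s\ge s_0$. One may also transform the loss, as in Belloni, Chernozhukov and Wang (2011) and Sardy, van Cutsem and van de Geer (2026).

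Joint minimization over a scale parameter, as in (2.2), is familiar from the scaled Lasso of Sun and Zhang (2012), where the scale also enters the loss. Here the loss is left unchanged, and the term $A^2$ is the cost of that. The penalty (3.2) is an infimum of quadratic penalties, a form studied by Micchelli, Morales and Pontil (2013). Its solution (3.3) is the reverse water-filling formula of rate distortion theory. Blockwise shrinkage for exact adaptation goes back to Efroimovich and Pinsker (1984), and our blocks follow the weakly geometric ones in Tsybakov (2009).

The earlier lower bounds that we know of restrict the penalty. Birgé and Massart (2007) find the minimal size of model selection penalties. Bellec (2018) treats seminorms, and Celentano and Montanari (2022) and Tan, Yang and Rush (2026) treat convex penalties. With $\sigma$ known, some such restriction is needed, because posterior means are themselves penalized least squares estimators (Gribonval (2011)). Theorem 2.4 needs none, since it compares two noise levels. For the monotonicity on which it rests, and a characterization of the maps (1.1), see Gribonval and Nikolova (2020).

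Our lower bounds concern Gaussian errors and deterministic penalties. For $s<1/2$ and $\bar\sigma^2/2<\sigma^2<\bar\sigma^2$, Lemma 3.4 still applies, but we have not determined the exact constant. We also make no claim that the general penalty (2.2) is easy to compute, although (3.3) only requires solving one scalar equation.

## References

BARAUD, Y., GIRAUD, C. and HUET, S. (2009). Gaussian model selection with an unknown variance. *Ann. Statist.* **37**, 630–672.

BELLEC, P.C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

BELLONI, A., CHERNOZHUKOV, V. and WANG, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* **98**, 791–806.

BIRGÉ, L. and MASSART, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268.

BIRGÉ, L. and MASSART, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138**, 33–73.

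CELENTANO, M. and MONTANARI, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50**, 170–196.

EFROIMOVICH, S.Yu. and PINSKER, M.S. (1984). Learning algorithm for nonparametric filtering. *Automat. Remote Control* **45**, 1434–1440.

GRIBONVAL, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.* **59**, 2405–2410.

GRIBONVAL, R. and NIKOLOVA, M. (2020). A characterization of proximity operators. *J. Math. Imaging Vision* **62**, 773–789.

MASSART, P. (2007). *Concentration Inequalities and Model Selection.* Lecture Notes in Math. 1896, Springer.

MICCHELLI, C.A., MORALES, J.M. and PONTIL, M. (2013). Regularizers for structured sparsity. *Adv. Comput. Math.* **38**, 455–489.

PINSKER, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16**, 120–133.

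SARDY, S., VAN CUTSEM, M. and VAN DE GEER, S. (2026). The pivotal information criterion. arXiv:2603.04172.

SHIBATA, R. (1981). An optimal selection of regression variables. *Biometrika* **68**, 45–54.

SUN, T. and ZHANG, C.-H. (2012). Scaled sparse linear regression. *Biometrika* **99**, 879–898.

TALAGRAND, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587–600.

TAN, B., YANG, A. and RUSH, C. (2026). Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

TSYBAKOV, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer.

VAN DE GEER, S. (2001). Least squares estimation with complexity penalties. *Math. Methods Statist.* **10**, 355–374.
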